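# Sharp Lower Bounds for the Global Solution of Coupled Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coupled optimal transport (OT) fits a transport plan and an elastic deformation jointly, and its known algorithms are guaranteed at best to reach a critical point. This paper studies how far that guarantee can be improved for the quadratic model on a cube in fixed dimension $p\ge2$, with arbitrary fixed model parameters. The answer is governed by an upper bound $K$ on the source density. We construct instances that retain spurious local minimizers after any $cK^{p-1}$ landmarks consistent with a global minimizer are added. Conversely, if a global minimizer deforms the source in a bi-Lipschitz way, as in our instances, then $CK^{p-1}$ suitably placed consistent landmarks make alternating minimization converge linearly from every start. For landmark-free instances with such a minimizer, the minimum can be computed to accuracy $K^{-C}$ in time $\exp(O(K^{p-1}\log K))$ times a polynomial in the input size. For large $C$, this task is NP-hard in every dimension $p\ge2$. For $p\ge3$, the exponent is optimal up to logarithmic factors under the exponential time hypothesis.

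## 1. Introduction

Optimal transport (OT) is a convex problem, but convexity is lost once one of the measures is allowed to deform. Registration methods have long dealt with this by alternating between a matching and a transformation [4, 5]. Global methods are available for rigid planar motions [6], which have few parameters. Hardness is known for neighboring problems, including pixel-based elastic image matching [7], semi-discrete OT in unbounded dimension [8], and sparse Wasserstein barycenters in the plane [9]. These results do not cover the quadratic transport cost combined with a fixed elastic energy in fixed dimension.

Gu, Sun, and Xu [1], continuing the work on keypoint-guided OT [2], recently introduced such a model, called coupled OT, in which landmarks supervise the deformation. It has since been extended to dynamics [3]. They prove that minimizers exist for sources of bounded density, and that an entropic finite-element iteration converges to a critical point. One may hope to strengthen this in two ways. A few accurate landmarks might exclude the wrong critical points, or another efficient algorithm might find the global minimum. We know of no earlier lower bound for either question.

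This paper shows that both questions are governed by $K^{p-1}$, where $K$ bounds the source density. We work on a cube with quadratic costs and fixed model parameters.

- There are instances for which no $cK^{p-1}$ landmarks consistent with a global minimizer remove the spurious local minimizers, whatever their weights and linear observation operators (Theorem 2.3).
- If a minimizer is regular, meaning that it induces a bi-Lipschitz map, then $CK^{p-1}$ consistent landmarks, placed according to that minimizer, suffice (Theorem 3.2). All our hard instances have regular minimizers.
- For instances with a regular minimizer, approximating the minimum to inverse polynomial accuracy is NP-hard, already in the plane and without landmarks. For $p\ge3$, under the exponential time hypothesis (ETH), the logarithm of the optimal dependence of the running time on $K$ is $K^{p-1}$ up to logarithmic factors (Theorem 3.4).

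The lower bounds turn cycles of tied assignments into spins that interact through the elastic field. Encoding planar independent sets by spins in a field goes back to Barahona [10]. The upper bound adapts Rozenblum's covering method for counting eigenvalues [11] and uses an inequality for convex functions due to Carlier, Delalande, and Mérigot [12]. A related error bound for Brenier potentials appears in [13].

**Notations.** We fix $p\ge2$, $\alpha\in(0,1)$, and $\beta>0$, and put $\Omega=(-1,1)^p$ and $\mathcal U=H_0^1(\Omega;\mathbb R^p)$. For $K\ge2$, the relation $\mu\le K$ means that $\mu$ has a density bounded by $K$. We write $\|\cdot\|_q$ for Lebesgue norms, $\operatorname{avg}_X$ for the mean over $X$, and $B(x,s)$ for open balls. The radial function $\Phi$ is the fundamental solution of $-\Delta$. Positive constants $c,C$ may change from line to line. They depend only on $p,\alpha,\beta$ and, where it occurs, the regularity constant $\kappa$.

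## 2. Coupled OT instances with many local minimizers

We recall the model, associate an instance with a graph, and then describe the energy landscape of that instance.

### 2.1. Background

For $\mu,\nu\in\mathcal P(\Omega)$ with $\mu\le K$, the quadratic model of [1] without landmarks minimizes
$$
\mathcal F(\pi,u)=\int\big[(1-\alpha)|x-y|^2+\alpha|x+u(x)-y|^2\big]\,d\pi+\beta E_{\rm el}(u)
$$
over $\Pi(\mu,\nu)\times\mathcal U$. With $\varepsilon(u)$ the symmetric gradient,
$$
E_{\rm el}(u)=\tfrac12\int\big(\|\varepsilon(u)\|_F^2+(\nabla\cdot u)^2\big)=\tfrac12\int u\cdot\mathcal Lu,\qquad \mathcal L=-\tfrac12\Delta-\tfrac32\nabla\operatorname{div}.
$$
This energy is comparable to $\|\nabla u\|_2^2$. Expanding the square gives
$$
\mathcal F(\pi,u)=\int|x-y|^2d\pi-2f_\pi(u)+\alpha\int|u|^2d\mu+\beta E_{\rm el}(u),\qquad f_\pi(u)=\alpha\int u(x)\cdot(y-x)\,d\pi. \tag{2.1}
$$

A system $\mathcal S$ of $m$ *landmarks* consists of bounded linear operators $A_i:\mathcal U\to\mathbb R^p$, weights $w_i>0$, and displacements $\Delta_i\in\mathbb R^p$. The standard operators are the *local averages* $A_iu=\operatorname{avg}_{B(x_i,r_i)\cap\Omega}u$. Put
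$$
\mathcal F_{\mathcal S}(\pi,u)=\mathcal F(\pi,u)+\sum_{i=1}^m w_i|A_iu-\Delta_i|^2,\qquad \mathcal J_{\mathcal S}(u)=\min_\pi\mathcal F_{\mathcal S}(\pi,u).
$$
Without landmarks we write $\mathcal J$, and $\mathcal J_\star=\min\mathcal J$. The minimum exists by [1]. Since $\mathcal J-\beta E_{\rm el}$ is continuous in $L^2$, the functional $\mathcal J_{\mathcal S}$ is weakly lower semicontinuous.

A local minimizer of $\mathcal J_{\mathcal S}$ in $\mathcal U$ is *spurious* if it is not global. Together with an optimal plan, a local minimizer is a fixed point of alternating minimization, because $\mathcal F_{\mathcal S}(\pi,\cdot)$ is strictly convex.

Let $u_\star$ minimize $\mathcal J$. The system $\mathcal S$ is *consistent* with $u_\star$ if $\Delta_i=A_iu_\star$ for all $i$. Such landmarks report the solution without error and leave it a global minimizer. We call $u_\star$ *$\kappa$-regular* if $\mathrm{Id}+\alpha u_\star$ agrees $\mu$-a.e. with a $\kappa$-bi-Lipschitz map $T:\mathbb R^p\to\mathbb R^p$. This is the map denoted by $T_{u_\star}^\alpha$ in [1].

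### 2.2. Construction of the instances

**Layouts.** Consider the grid graph on $Z=\mathbb Z^{p-1}\times(\mathbb Z+\frac12)$, and write $z=(z',z_p)$. An edge is *active* if it crosses $H=\{x_p=0\}$, and *passive* otherwise. A directed cycle has a *dipole at* $\xi\in\mathbb Z^{p-1}$ if it crosses $H$ upward at $\xi$ and downward at $\xi+\mathbf e_1$.

Let $G$ be a loopless multigraph with vertex set $V$, no isolated vertices, and $m_{ij}$ edges between $i$ and $j$. Some vertices may be declared *frozen*. A *layout* of $G$ with spacing $L\in\mathbb N$ is a family of vertex-disjoint directed simple cycles in $Z$, indexed by $V$, with the following properties.

1. The active edges of cycle $i$ are partitioned into $n_i\ge1$ dipoles.
2. The dipoles are partitioned into *blocks*. A block consists of a dipole at some $\xi\in L\mathbb Z^{p-1}$, alone or together with a dipole at $\xi+2\mathbf e_1$.
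3. Exactly $m_{ij}$ blocks pair a dipole of cycle $i$ with a dipole of cycle $j$. No block pairs a cycle with itself.

**Parameters.** We will choose, in this order, a small rational $\theta>0$ and large integers $\Lambda,k_1,k_2$, all depending only on $p,\alpha,\beta$. Set
$$
h=\Lambda/K,\qquad \eta=h^{k_1},\qquad h_0=h^{2k_2},\qquad \lambda=h^{3k_2},\qquad \varrho=1/20 .
$$
We assume that $K$ and $L$ exceed suitable constants. Until the parameters are fixed, $c$ and $C$ do not depend on them. For $z\in Z$, let
$$
x_z=(hz',h^pz_p),\qquad y_z=\eta x_z+\varrho\operatorname{sgn}(z_p)\mathbf e_p .
$$
We assume that the layout *fits*, meaning that $Lh\le1$ and $|x_z|\le1/30$ at all its vertices.

**Slabs.** The Voronoi cells of the points $x_z$ are boxes. For a directed edge $e$ of $Z$, let $P_e$ be the common facet of its two cells, shrunk by the factor $\theta$ about its center. The *slab* of $e$ is obtained by thickening $P_e$ symmetrically until its volume is $2\lambda/K$. It carries uniform mass $\lambda$, and its thickness is at most $\lambda h^{-C}\le\eta/2$. To *lock* a slab is to translate it by $\eta$ toward the head of $e$.

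Place a slab on every edge of every cycle, and lock one passive slab on each frozen cycle. In addition, place a locked slab on the mirror image in $H$ of every passive cycle edge. These mirror slabs will cancel the effect of the passive slabs on the spins.

Let $\mu_1$ be the sum of the slab measures. Let $\nu_1$ be the sum, over all slabs, of $\lambda\delta_{y_z}$, where $z$ is the head of the edge. There are at most $h^{-C}$ slabs, and at most two overlap at any point. Both measures are supported in $B(0,1/10)$.

**Background.** Let $\nu_0$ distribute the remaining mass $1-\mu_1(\Omega)$ equally over
$$
h_0\mathbb Z^p\cap\big([\tfrac12,\tfrac34]\times[-\tfrac14,\tfrac14]^{p-1}\big).
$$
Obtain $\mu_0$ by spreading each atom uniformly over a concentric cube of side $ch_0$. Write $y_0(x)$ for the center of the cube containing $x$, and take $c$ rational and so small that
$$
|x-y_0(x)|\le(\sqrt\alpha-\alpha)h_0/4. \tag{2.2}
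$$
The density of $\mu_0$ is at most $C$. The instance is $\mu=\mu_0+\mu_1\le K$ and $\nu=\nu_0+\nu_1$.

**Admissible plans.** A background cube is *permitted* to send mass to its center, a locked slab to the target $y_z$ of its head, and any other slab to the targets of its two endpoints. A plan is *admissible* if it uses only permitted pairs.

By the marginal constraints, all slabs of cycle $i$ then send the same mass $\lambda(1+s_i)/2$ to their heads. Here $s_i\in[-1,1]$, and $s_i=1$ if $i$ is frozen. Let $\Sigma$ be the set of $\sigma\in\{\pm1\}^V$ equal to $1$ at the frozen vertices. Each $\sigma\in\Sigma$ determines one admissible plan $\pi_\sigma$ with $s=\sigma$.

Finally, we subtract functions of one variable from the cost. On the slabs and their targets, put
$$
\varphi(x)=(1-\eta)|x|^2-2\varrho|x_p|+\eta\min_{z\in Z}|x-x_z|^2,\qquad \psi(y_z)=|y_z|^2-\eta|x_z|^2 .
$$
On the background, put $\varphi(x)=|x-y_0(x)|^2$ and $\psi=0$. Let $g(x,y)=|x-y|^2-\varphi(x)-\psi(y)$. For $x$ in a slab,
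$$
g(x,y_z)=\underbrace{2\varrho\big(|x_p|-\operatorname{sgn}(z_p)x_p\big)}_{g_1}+\underbrace{\eta\big(|x-x_z|^2-\min_{\bar z\in Z}|x-x_{\bar z}|^2\big)}_{g_2}. \tag{2.3}
$$
On permitted pairs, $0\le g_2\le\eta\lambda h^{-C}$. On those pairs, $g_1$ vanishes unless the slab is active, in which case it lies between zero and the thickness of the slab.

### 2.3. Theoretical properties

Let $\mathcal J_{\rm ad}(u)$ be the infimum of $\mathcal F(\pi,u)$ over admissible plans. The following lemma, proved in Appendix A, shows that other plans gain very little.

**Lemma 2.1.** *Let $r=2p/(p-1)$. For $k_1$ and then $k_2$ large enough, every $u\in\mathcal U$ satisfies*
$$
0\le\mathcal J_{\rm ad}(u)-\mathcal J(u)\le\alpha\int_{\{|u|>h_0/4\}}|u|^2d\mu_0+\eta^{-C}\|\nabla u\|_2^r .
$$

We introduce an energy unit and a Hilbert norm on $\mathcal U$, with inner product $\langle\cdot,\cdot\rangle$:
$$
I=\frac5{2\beta}(\alpha\varrho\lambda)^2h^{2-p},\qquad \|u\|^2=\frac1I\Big(\beta E_{\rm el}(u)+\alpha\int|u|^2d\mu_0\Big).
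$$

**Proposition 2.2.** *The parameters can be chosen, together with constants $a,b>0$ and $c_1\in(0,1]$ satisfying $c_1a\ge8b+6$, so that the following holds for every fitting layout with $K,L$ large enough. There are $u^0,v_i\in\mathcal U$ and $E_0\in\mathbb R$ such that, with*
$$
u_\sigma=u^0+\sum_i\sigma_iv_i,\qquad \mathcal E_\sigma=E_0-\Big\|\sum_i\sigma_iv_i\Big\|^2\qquad(\sigma\in\Sigma),
$$
*we have:*

1. *For every $i$,*
$$
\sum_j\big|\langle v_i,v_j\rangle-an_i\delta_{ij}+bm_{ij}\big|\le Cn_iL^{-p}.
$$
2. *If $u$ minimizes $\mathcal J$ or lies within distance $1$ of some $u_\sigma$, then*
$$
\min_{\sigma}\big(\mathcal E_\sigma+c_1\|u-u_\sigma\|^2\big)-h\le\frac{\mathcal J(u)}I\le\min_{\sigma}\big(\mathcal E_\sigma+\|u-u_\sigma\|^2\big)+h. \tag{2.4}
$$
*Moreover, $|I^{-1}\min_u\mathcal F(\pi_{\mathbf 1},u)-\mathcal E_{\mathbf 1}|\le h$.*
3. *Every minimizer of $\mathcal J$ is $2$-regular.*

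*Proof.* **Step 1: the forces.** Let $\pi$ be admissible. On each active slab, subtract the source measure sent to the lower target from that sent to the upper target. Project the difference onto $H$ and divide by $\lambda$. This defines a signed measure $q_\pi$.

The density of $q_\pi$ relative to the uniform probability on each active $P_e$ lies in $[-1,1]$. It is *balanced*, meaning that it has total mass zero on each dipole. Moreover, $q_{\pi_\sigma}=\sum_i\sigma_iq_i$, where $q_i$ has relative density $+1$ on the upward patches $P_e$ of cycle $i$ and $-1$ on the downward ones.

With $\operatorname{sgn}0=0$, define
$$
f^0(u)=\alpha\lambda\sum_{\text{slabs}}\operatorname{avg}_{P_e}u(x)\cdot\big(\varrho\operatorname{sgn}(x_p)\mathbf e_p-x\big).
$$
Let $\bar x$ denote the projection of a slab point $x$ onto $P_e$. Integration along normal lines gives
$$
\operatorname{avg}_{P_e}|u|\le h^{-C}\|\nabla u\|_2,\qquad \operatorname{avg}_{\rm slab}|u(x)-u(\bar x)|\le h^{-C}\eta^{1/2}\|\nabla u\|_2 .
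$$
The function $y_0(x)-x$ has mean zero on each background cube. By the Poincaré inequality, the background therefore contributes at most $Ch_0^2\|\nabla u\|_2$ to $|f_\pi(u)|$. Since $h_0^2=\lambda^{4/3}$,
$$
\begin{aligned}
|f_\pi(u)|&\le\lambda h^{-C}\|\nabla u\|_2,\\
\Big|f_\pi(u)-f^0(u)-\alpha\varrho\lambda\int u_p\,dq_\pi\Big|&\le\lambda h^{-C}(\eta^{1/2}+\lambda^{1/3})\|\nabla u\|_2 .
\end{aligned} \tag{2.5}
$$

For a measure $q$ with bounded density on the active patches, define $u^0$ and $v_q$ by
$$
I\langle u^0,u\rangle=f^0(u),\qquad I\langle v_q,u\rangle=\alpha\varrho\lambda\int u_p\,dq .
$$
Put $v_i=v_{q_i}$ and $v_\pi=v_{q_\pi}$. If $R$ is the reflection in $H$, then $u\mapsto Ru(R\,\cdot)$ is an isometry for $\|\cdot\|$. It changes the sign of $v_q$, and it fixes $u^0$ because of the mirror slabs. Hence $\langle u^0,v_q\rangle=0$.

**Step 2: the quadratic model.** We have $\mathcal J_\star\le\mathcal F(\pi_{\mathbf1},0)\le\lambda h^{-C}$, so every minimizer satisfies $\|\nabla u_\star\|_2^2\le\lambda h^{-C}$. Since $r>2$, the last term of Lemma 2.1 at $u_\star$ is at most $\frac\beta2E_{\rm el}(u_\star)$ when $k_2$ is large. The first term is absorbed by $\alpha\int|u_\star|^2d\mu$ in (2.1). Thus
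$$
\mathcal J_{\rm ad}(0)\ge\mathcal J(u_\star)\ge\mathcal J_{\rm ad}(0)-2\lambda h^{-C}\|\nabla u_\star\|_2+\tfrac\beta2E_{\rm el}(u_\star).
$$
Consequently, all minimizers lie in a ball $\mathcal B=\{\|\nabla u\|_2\le\lambda h^{-C}\}$. By (2.5), we may take $\mathcal B$ to contain also the unit balls about the $u_\sigma$ and the minimizer of $\mathcal F(\pi_{\mathbf1},\cdot)$.

On $\mathcal B$ we discard four errors:

- the right side of Lemma 2.1, whose first term is at most $Ch_0^{2-r}\|u\|_r^r$;
- the error in (2.5);
- the term $\int g_2\,d\pi\le\eta\lambda^2h^{-C}$;
- the term $\alpha\int|u|^2d\mu_1\le\lambda^{1/p}h^{-C}\|u\|_r^2$.

By the Sobolev inequality, their total contribution is at most $\lambda^2h^{-C}(\eta^{1/2}+\eta^{-C}\lambda^c)$. This is below $hI/2$ once $k_1$ and then $k_2$ are large. Hence on $\mathcal B$ we have $\mathcal J_{\rm ad}-\mathcal J\le hI/2$ and, for admissible $\pi$,
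$$
\Big|\frac{\mathcal F(\pi,u)}I-\Big(E_0+\tau(\pi)-\|v_\pi\|^2+\|u-u^0-v_\pi\|^2\Big)\Big|\le\frac h2 . \tag{2.6}
$$
Here $E_0$ is a constant and $\tau(\pi)=I^{-1}\int g_1\,d(\pi-\pi_{\mathbf1})$, with the integral taken over the slabs. The active slabs are symmetric about $H$, so $\tau(\pi_\sigma)=0$. This proves the upper bound in (2.4) and the assertion about $\pi_{\mathbf1}$.

**Step 3: the elastic interaction.** The Kelvin field
$$
U=\frac5{2\beta}\Big(\Phi\mathbf e_p-\frac35x_p\nabla\Phi\Big)
$$
satisfies $\frac\beta2\mathcal LU=\delta_0\mathbf e_p$, and $U_p=\frac5{2\beta}\Phi$ on $H$. Fix a smooth cutoff $\chi$ equal to $1$ on $B(0,1/5)$ and supported in $B(0,1/3)$. The field $V_q=\chi\,(U*q)\in\mathcal U$ vanishes on the background, and
$$
I\langle V_q,u\rangle=\int u_p\,dq+\int G_x(u)\,dq(x).
$$
The functional $G_x$ has a density supported in $\operatorname{supp}\nabla\chi$ and depending smoothly on $x\in B(0,1/10)$, with uniform bounds. Write $G_q=\int G_x\,dq(x)$, and let $(\cdot,\cdot)_*$ be the inner product dual to $I\langle\cdot,\cdot\rangle$. Then
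$$
(q\mathbf e_p,q'\mathbf e_p)_*=\int(V_q)_p\,dq'-G_q(V_{q'})+(G_q,G_{q'})_* .
$$
The last two terms have uniformly smooth kernels. Therefore
$$
\langle v_q,v_{q'}\rangle=h^{p-2}\iint\big(\Phi(x-x')+S(x,x')\big)\,dq(x)\,dq'(x'),\qquad |\nabla_x\nabla_{x'}S|\le C .
$$

Let $q,q'$ be balanced, with $|q'|(P_e)\le2$ for all $e$. Balance allows us to replace $h^{p-2}\Phi(x-x')$ by $\Phi((x-x')/h)$, also when $p=2$. It also allows us to bound the interaction of two dipoles by a mixed second derivative.

Per unit of total variation on each dipole, the contribution of $S$ is thus at most $Ch^p$. That of $\Phi$ is at most $C|\xi-\xi'|^{-p}$ for blocks at $\xi\ne\xi'$. Since $h|\xi-\xi'|\le1$, $hL\le1$, and the blocks lie in a lattice of dimension $p-1$, summation gives
$$
\Big|\langle v_q,v_{q'}\rangle-\sum_{\text{blocks }X}\iint_{X\times X}\Phi\Big(\frac{x-x'}h\Big)dq\,dq'\Big|\le CL^{-p}|q|(H). \tag{2.7}
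$$

For the measures $q_i$, let $a$ be the value of the double integral for a dipole with itself, and $-b$ its value for the two dipoles of one block. As $\theta\to0$,
$$
a\to\infty,\qquad b\to\Phi(1)-2\Phi(2)+\Phi(3)>0 .
$$
Taking $q=q_i$ and $q'=\sum_j\pm q_j$ in (2.7), with suitable signs, proves assertion 1.

**Step 4: rounding.** Given an admissible $\pi$, choose $\sigma\in\Sigma$ with $\sigma_is_i=|s_i|$. Put
$$
q=q_{\pi_\sigma}-q_\pi,\qquad q'=q_{\pi_\sigma}+q_\pi,\qquad d=|q|(H),\qquad M=\Phi(\theta\sqrt p).
$$
On a patch of cycle $i$, the measures $q$ and $q'$ have the same constant sign, and their total variations are $1-|s_i|$ and $1+|s_i|$.

Within one patch, the kernel in (2.7) is at least $M$, and its average in either variable is at most $CM$. Between different patches of a block, it is bounded in absolute value by $C$. Hence
$$
\|v_{\pi_\sigma}\|^2-\|v_\pi\|^2=\langle v_q,v_{q'}\rangle\ge(M-C)d,\qquad \|v_q\|^2\le CMd .
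$$
An active slab has thickness $t=2\lambda h^{2-p}/(\Lambda\theta^{p-1})$. Thus $|\tau(\pi)|\le t\lambda d/I\le d$ when $\Lambda$ is large in terms of $\theta$. For small $\theta$, so that $M$ is large, it follows that
$$
E_0+\tau(\pi)-\|v_\pi\|^2\ge\mathcal E_\sigma+c\|v_{\pi_\sigma}-v_\pi\|^2,
$$
with $c$ independent of $\theta$. Together with (2.6) and the triangle inequality, this gives the lower bound in (2.4), with $c_1=\min(c,1)/2$. We now fix $\theta$ so small that $c_1a\ge8b+6$.

**Step 5: regularity.** Let $(\pi_\star,u_\star)$ be a minimizer, $\rho$ the density of $\mu$, and $\bar y(x)$ the barycenter of $\pi_\star$ given $x$. Then
$$
\tfrac\beta2\mathcal Lu_\star=\alpha(\bar y-x-u_\star)\rho,\qquad \|(\bar y-x)\rho\|_{2p}^{2p}\le CK^{2p-1}\mathcal J_\star\le\lambda h^{-C}.
$$
Apply the interior Calderón–Zygmund estimate for $\mathcal L$ and the Sobolev embedding a bounded number of times, losing a factor $CK$ each time. This gives $|\nabla u_\star|\le h^{-C}\lambda^{1/(2p)}\le1/2$ on the cube $[-0.9,0.9]^p$, which contains the support of $\mu$. Composing $u_\star$ with the nearest-point projection onto this cube proves assertion 3. ∎

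Proposition 2.2 describes the objective as a family of wells, one for each spin configuration. Their depths are those of an antiferromagnet on $G$. We first use this to bound the number of landmarks from below.

**Theorem 2.3 (Landmark lower bound).** *For all sufficiently large $K$, there are $\mu\le K$ and a finitely supported $\nu$ with the following properties.*

1. *All global minimizers of $\mathcal J$ are $2$-regular, and $\mathcal J$ has at least $2^{cK^{p-1}}$ spurious local minimizers.*
2. *Let $\mathcal S$ be any system of at most $cK^{p-1}$ landmarks consistent with a global minimizer, with arbitrary operators and weights. Then $\mathcal J_{\mathcal S}$ has at least $cK^{p-1}$ spurious local minimizers.*

*Proof.* Let $G$ be a matching with $n$ edges and no frozen vertices, and let each cycle be a unit square with one dipole. Fix $L$ so that the error in Proposition 2.2(1) is at most $b/2$. The layout fits for some $n\ge cK^{p-1}$.

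The Gram matrix of the $2n$ fields $v_i$ is $a\,\mathrm{Id}$ plus a symmetric matrix with absolute row sums at most $2b$. Its spectrum therefore lies in $[a/2,2a]$. If $\sigma$ and $\sigma'$ differ in $k\ge1$ places, then
$$
\|u_\sigma-u_{\sigma'}\|^2\ge2ka,\qquad |\mathcal E_\sigma-\mathcal E_{\sigma'}|\le8kb .
$$
Since $a\ge6$, the closed unit balls $\mathcal B_\sigma$ about the $u_\sigma$ are disjoint, and $\|u-u_{\sigma'}\|^2\ge ka$ on $\mathcal B_\sigma$. Using $c_1a\ge8b+6$ in (2.4), we obtain
$$
\mathcal E_\sigma+c_1\|u-u_\sigma\|^2-h\le\mathcal J(u)/I\le\mathcal E_\sigma+\|u-u_\sigma\|^2+h\qquad(u\in\mathcal B_\sigma). \tag{2.8}
$$
For small $h$, the minimum of $\mathcal J$ over $\mathcal B_\sigma$ is therefore attained in the interior.

Flipping spin $i$, whose partner is $i'$, changes $\mathcal E_\sigma$ by $-4b\sigma_i\sigma_{i'}$, up to an error of at most $2b$. Hence the local minimizer in $\mathcal B_\sigma$ is spurious whenever two partners agree. There are $4^n-2^n$ such configurations, which proves assertion 1.

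Now let $\mathcal S$ have $m$ landmarks consistent with $u_\star$. By (2.4), some $\sigma^\star$ satisfies
$$
\mathcal E_{\sigma^\star}+c_1\|u_\star-u_{\sigma^\star}\|^2\le\min_\sigma\mathcal E_\sigma+2h .
$$
A single flip changes the energy by at least $2b$ in absolute value. At $\sigma^\star$, every flip must therefore raise it by at least $2b$.

Let $W=\bigcap_i\ker A_i$, and let $P$ be the orthogonal projection onto $W^\perp$, which has dimension at most $pm$. The bound on the Gram matrix gives $\sum_i\|Pv_i\|^2\le2apm$. If $m\le c_1n/(32ap)$, then at least $n$ indices satisfy $\|Pv_i\|^2\le c_1/16$.

For such an index, let $\sigma$ be $\sigma^\star$ with spin $i$ flipped, and put $\tilde u=u_\sigma-P(u_\sigma-u_\star)$. Then $\tilde u-u_\star\in W$, so the landmark penalty vanishes at $\tilde u$. Also,
$$
\|\tilde u-u_\sigma\|\le2\|Pv_i\|+\sqrt{2h/c_1}\le\sqrt{c_1/2}.
$$
By (2.8), $\mathcal J_{\mathcal S}(\tilde u)/I\le\mathcal E_\sigma+c_1/2+h$, whereas $\mathcal J_{\mathcal S}/I\ge\mathcal E_\sigma+c_1-h$ on $\partial\mathcal B_\sigma$. Thus $\mathcal J_{\mathcal S}$ has a local minimizer inside $\mathcal B_\sigma$. Its value is at least $I(\mathcal E_{\sigma^\star}+2b-h)>\mathcal J_\star=\min\mathcal J_{\mathcal S}$. ∎

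Theorem 2.3 holds for each fixed $\alpha$ and $\beta$. Hence no choice of these parameters, and no fixed number of consistent landmarks, excludes spurious solutions for all sources of bounded density.

## 3. Computation

We show that the landmark count of Theorem 2.3 has the right order. We then pass to finite elements and bound the cost of global minimization from both sides. Throughout, $\kappa\ge2$ is fixed.

### 3.1. Alternating iteration and convergence

The main tool is the following inequality, proved in Appendix B.

**Lemma 3.1.** *Let $\mu\in\mathcal P(\Omega)$ satisfy $\mu\le K$. Let $T$ be $\kappa$-bi-Lipschitz, and let $\phi:\mathbb R^p\to\mathbb R$ be convex and $\sqrt p$-Lipschitz. Put*
$$
D(x,v)=\phi(Tx+v)-\phi(Tx)-v\cdot\nabla\phi(Tx).
$$
*For every $\gamma>0$, there are $m\le C_\gamma K^{p-1}$ local averages $A_i$, with radii in $[c_\gamma/K,1]$, such that*
$$
\int D(x,w(x))\,d\mu\le\gamma\Big(\|\nabla w\|_2^2+\sum_{i=1}^m|A_iw|^2\Big)\qquad(w\in\mathcal U).
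$$

**Theorem 3.2 (Landmark upper bound).** *Let $\mu\le K$ and $\nu$ be probability measures on $\Omega$, and let $u_\star$ be a $\kappa$-regular minimizer of $\mathcal J$. There is a system $\mathcal S$ consistent with $u_\star$, consisting of at most $CK^{p-1}$ local averages with unit weights and radii in $[c/K,1]$, such that:*

1. *If $\pi$ minimizes $\mathcal F_{\mathcal S}(\cdot,u)$ and $u^+$ minimizes $\mathcal F_{\mathcal S}(\pi,\cdot)$, each up to an error $\epsilon'\ge0$, then*
$$
\mathcal J_{\mathcal S}(u^+)-\mathcal J_\star\le\tfrac12\big(\mathcal J_{\mathcal S}(u)-\mathcal J_\star\big)+3\epsilon'. \tag{3.1}
$$
2. *The only local minimizer of $\mathcal J_{\mathcal S}$ is $u_\star$.*

*Proof.* Let $\pi_\star$ be optimal for $u_\star$. It maximizes $\int Tx\cdot y\,d\pi$. By [1, Proposition 2.1] and Kantorovich duality, there is a convex $\sqrt p$-Lipschitz function $\phi$ with $y\in\partial\phi(Tx)$ for $\pi_\star$-a.e. $(x,y)$. Since $T_\#\mu$ is absolutely continuous, $y=\nabla\phi(Tx)$ almost everywhere.

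Take the averages of Lemma 3.1 with $\Delta_i=A_iu_\star$, and put
$$
Q(w)=\alpha\int|w|^2d\mu+\beta E_{\rm el}(w)+\sum_i|A_iw|^2,\qquad \ell_\pi(w)=\int(Tx+\alpha w(x))\cdot y\,d(\pi-\pi_\star).
$$
The field $u_\star$ minimizes the quadratic functional $\mathcal F_{\mathcal S}(\pi_\star,\cdot)$, so
$$
\mathcal F_{\mathcal S}(\pi,u_\star+w)=\mathcal J_\star+Q(w)-2\ell_\pi(w).
$$
For a small constant $\gamma$, the Fenchel–Young inequality and Lemma 3.1 give
$$
\ell_\pi(w)\le\int D(x,\alpha w(x))\,d\mu\le Q(w)/18
$$
for all $\pi$ and $w$. In particular, for $u=u_\star+w$,
$$
\mathcal J_{\mathcal S}(u)-\mathcal J_\star\ge\tfrac89Q(w). \tag{3.2}
$$

If $\pi$ is $\epsilon'$-optimal for $u$, comparison with $\pi_\star$ gives $\ell_\pi(w)\ge-\epsilon'/2$. Since $\ell_\pi$ is affine,
$$
\mathcal F_{\mathcal S}(\pi,u_\star)-\mathcal J_\star=2\ell_\pi(2w)-4\ell_\pi(w)\le\tfrac49Q(w)+2\epsilon'.
$$
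Combining this with (3.2) and $\mathcal J_{\mathcal S}(u^+)\le\mathcal F_{\mathcal S}(\pi,u_\star)+\epsilon'$ proves (3.1).

At a local minimizer, we may take $u^+=u$ and $\epsilon'=0$. Then (3.1) and (3.2) force $w=0$. ∎

By Theorems 2.3 and 3.2, the worst-case number of consistent landmarks needed to remove all spurious local minimizers is of order $K^{p-1}$ for regular minimizers. This holds in every dimension $p\ge2$, with no logarithmic loss.

### 3.2. Finite-element-based discretization

We use the discretization of [1]. Let $1/\delta$ be a large integer, and let $\mathcal U_\delta\subset\mathcal U$ be the $\mathbb Q_1$ space on the uniform mesh of size $\delta$. Move the mass of $\mu$ and $\nu$ to the cell centers of a grid of side $\delta^{p+1}$. This maps $\Pi(\mu,\nu)$ onto the discrete coupling polytope. We write $\mathbf P$ for the image of $\pi$, and $\mathcal F_{\rm dis}$ for the discrete version of $\mathcal F_{\mathcal S}$.

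**Lemma 3.3.** *Let $\mu\le K$. Let $\mathcal S$ be empty, or consist of at most $CK^{p-1}$ local averages with unit weights, radii at least $c/K$, and $|\Delta_i|\le CK^{p/2}$. Then, for every $\pi$ and every $u\in\mathcal U_\delta$,*
$$
|\mathcal F_{\rm dis}(\mathbf P,u)-\mathcal F_{\mathcal S}(\pi,u)|\le C\delta(1+\|\nabla u\|_2^2),\qquad \Big|\min_{\mathcal U_\delta}\mathcal F_{\rm dis}(\mathbf P,\cdot)-\min_{\mathcal U}\mathcal F_{\mathcal S}(\pi,\cdot)\Big|\le K^C\delta^{1/2}.
$$

*Proof.* The inverse inequality gives $\|u\|_\infty+\|\nabla u\|_\infty\le C\delta^{-p/2}\|\nabla u\|_2$. The transport integrand therefore has Lipschitz constant at most $C\delta^{-p}(1+\|\nabla u\|_2^2)$, which proves the first bound.

Comparison with the zero field shows that both minimizers in the second bound satisfy $\|\nabla u\|_2\le K^C$. Extend the continuous minimizer $u$ by zero, replace it by $u(\cdot/(1-\sqrt\delta))$, and mollify at scale $\sqrt\delta/2$. Neither operation increases $E_{\rm el}$. The result lies in $\mathcal U$, is within $K^C\sqrt\delta$ of $u$ in $L^2$, and has $H^2$ norm at most $K^C/\sqrt\delta$.

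Its best approximation in $\mathcal U_\delta$ thus has $H^1$ error at most $K^C\sqrt\delta$. All terms other than the elastic energy are $K^C$-Lipschitz in $L^2$ on the relevant ball. Together with the first bound, this proves the second. ∎

### 3.3. Complexity

Let $\alpha,\beta$ be rational. A *regular instance* consists of an integer $K$, a finite mixture $\mu\le K$ of uniform measures on boxes, and a finitely supported $\nu$, all with rational data, such that $\mathcal J$ has a $\kappa$-regular minimizer. There are no landmarks. We denote the input length by $N$.

We use ETH in its equivalent form that 3-SAT has no algorithm subexponential in the number of clauses [14].

**Theorem 3.4 (Cost of global minimization).** *There is a constant $C_*$ such that the following statements hold for regular instances.*

1. *For $0<\epsilon<1$, the value $\mathcal J_\star$ can be computed within $\epsilon$, together with a field $u$ satisfying $\mathcal J(u)\le\mathcal J_\star+\epsilon$, in time $N^C(K/\epsilon)^{CK^{p-1}}$.*
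2. *For every $p\ge2$, computing $\mathcal J_\star$ within $K^{-C_*}$ is NP-hard, even when $K\le N$.*
3. *For $p\ge3$, under ETH, no algorithm attains this accuracy in time $N^{O(1)}\exp\big(K^{p-1}/(\log K)^{C_*}\big)$.*

*Proof.* **The algorithm.** Since $\mathcal J_\star\le C$, the landmarks of Theorem 3.2 satisfy the hypotheses of Lemma 3.3. Enumerate all lists of at most $CK^{p-1}$ centers, radii, and displacements in the stated ranges, on a grid of mesh $(\epsilon/K)^C$. There are $(K/\epsilon)^{CK^{p-1}}$ lists.

For each list, take $\delta^{-1}=\lceil(K/\epsilon)^C\rceil$ and run $C\log(K/\epsilon)$ steps of discrete alternating minimization from $u=0$. Evaluate the local averages by quadrature to accuracy $(\epsilon/K)^C$. Each step requires an optimal vertex of a transport polytope and the solution of a linear system, both of size polynomial in $N$ and $K/\epsilon$. All iterates satisfy $\|\nabla u\|_2\le K^C$.

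Changing the center or radius of a ball by $t$ changes its average by at most $K^Ct^{1/2}$ as an operator on $L^2$. Hence, for suitable constants and the list nearest to the system of Theorem 3.2, Lemma 3.3 shows that every step satisfies (3.1) with $\epsilon'\le\epsilon/24$. The final iterate of that run has
$$
\mathcal J(u)\le\mathcal J_{\mathcal S}(u)\le\mathcal J_\star+\epsilon/2 .
$$
Evaluate $\mathcal J$ within $\epsilon/4$ at all final iterates and return the best. This proves assertion 1.

**Reading off a cut.** For a fitting layout of $G$, let $\operatorname{mc}(G)$ be the largest number of edges cut by some $\sigma\in\Sigma$. By Proposition 2.2,
$$
\Big|\frac{\min_u\mathcal F(\pi_{\mathbf1},u)-\mathcal J_\star}I-4b\operatorname{mc}(G)\Big|\le CL^{-p}\sum_in_i+2h. \tag{3.3}
$$
The instance is regular, can be written down in time $K^C$, and has more than $K$ atoms. Also, $I\ge K^{-C}$.

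The number $\min_u\mathcal F(\pi_{\mathbf1},u)$ can be computed to any inverse polynomial accuracy by Lemma 3.3 and one linear solve. The constant $b$ can be computed to such accuracy by quadrature. Thus, for large $C_*$, an approximation of $\mathcal J_\star$ within $K^{-C_*}$ determines $\operatorname{mc}(G)$ within
$$
CL^{-p}\sum_in_i+\tfrac1{10}. \tag{3.4}
$$
It remains to construct the layouts.

**Dimension $p\ge3$.** We use Dinur's quasi-linear PCP theorem [15], combined with the linear-size gap-preserving reductions to Max-Cut of [16]. Together they give an absolute constant $\gamma_0>0$ and the following polynomial-time reduction. A 3-SAT formula with $s$ clauses is mapped to a multigraph with $n\le s(\log s)^{O(1)}$ edges and a number $k$. The maximum cut is at least $k$ if the formula is satisfiable, and at most $k-\gamma_0n$ otherwise.

Assign to each edge a block of two dipoles, with all blocks in a cube of side $CLn^{1/(p-1)}$. Join the two lower endpoints of each dipole by a grid edge.

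For each vertex, order its dipoles cyclically. Join the upward edge of each dipole to the downward edge of the next by a path that rises to a height reserved for it, travels horizontally while avoiding all other active columns, and descends. Such a horizontal route exists because $p-1\ge2$ and the blocks are short, separated segments. The $2n$ paths are disjoint and have height at most $2n$.

This layout has $\sum_in_i=2n$. Choose a constant $L$ for which (3.4) is below $\gamma_0n/3$ when $n$ is large. The layout fits with $K=O(n^{1/(p-1)})$, since its height after scaling is $O(nh^p)=O(h)$. This proves assertion 2 for $p\ge3$. For large $C_*$, an algorithm as in assertion 3 would decide the formula in time $2^{o(s)}$, contradicting ETH.

**Dimension $p=2$.** Maximum independent set is NP-hard in planar graphs [17]. Let $G_0=(V_0,E_0')$ be a planar graph without isolated vertices. Obtain $G$ by attaching $\deg(i)-1$ frozen leaves to each vertex $i$.

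If $X\subset V_0$ is the set of vertices with spin $+1$, and $e(X)$ edges lie inside $X$, then the cut has size
$$
2|E_0'|-|V_0|+|X|-2e(X).
$$
Deleting one endpoint of each edge inside $X$ shows that the maximum of $|X|-2e(X)$ is the independence number. It therefore suffices to find $\operatorname{mc}(G)$.

Subdivide each edge of $G$ by a *contact* vertex. After at most one further subdivision of each edge, a planar graph can be drawn in polynomial time with its vertices on a line and its edges as noncrossing semicircles [18]. Take such a drawing, with $n$ vertices. For even $L$, put its $k$th vertex at $(kL+\frac12,0)$.

Split each contact into two leaves, at abscissae $kL+\frac12$ and $kL+\frac52$, in an order that keeps its two arcs disjoint. The drawing now consists of disjoint trees, one for each vertex of $G$.

Replace each semicircle by a rectangular arch on the same side, with height twice the difference of the ranks of its endpoints along the line. Nested arches have different heights. After merging common vertical segments, we therefore obtain disjoint trees in the grid $(2\mathbb Z+\frac12)\times2\mathbb Z$, which meet $H$ only at the placed points. The clockwise boundaries of their $\ell^\infty$ neighborhoods of radius $\frac12$ form a layout of $G$, with at most $2n$ dipoles and height $O(n)$.

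Take $L$ to be a large multiple of $n$, and $K$ a large multiple of $Ln$. The layout fits and (3.4) is below $1/2$. This completes the proof of assertion 2. ∎

For fixed $K$, Theorem 3.4 solves regular instances in time polynomial in $N$ and $1/\epsilon$. Unless P = NP, the density bound cannot be replaced by an $L^q$ bound for any $q<\infty$. Indeed, $\|d\mu_1/dx\|_q^q\le K^{q-1}\lambda h^{-C}$, so increasing $k_2$ makes the hard instances uniformly bounded in $L^q$.

By Lemma 3.3, NP-hardness at inverse polynomial accuracy also holds for the finite-element problem of [1]. It persists for the entropic version with a sufficiently small inverse polynomial entropy weight, because the entropy is at most logarithmic in the number of atoms.

## 4. Conclusions

This paper identified $K^{p-1}$ as the scale of nonconvexity of quadratic coupled OT with a regular minimizer. That order of consistent landmarks is both necessary and sufficient to remove the spurious local minimizers. The critical-point guarantee of [1] cannot be upgraded to global minimization in polynomial time unless P = NP. For $p\ge3$, guessing the landmarks has the optimal exponent up to logarithmic factors, under ETH.

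In the plane, the landmark count is sharp and the problem is NP-hard, but we have not determined the optimal running time. The energy gaps in our examples are polynomially small in $1/K$, so the lower bounds do not concern a fixed accuracy. The upper bounds leave open the case of minimizers that fold or collapse the source.

## Appendix A. Proof of Lemma 2.1

*Proof.* The first inequality is immediate. For the second, we begin by showing that $g\ge\eta^3$ on every nonpermitted pair that involves a slab or a slab target.

If $x$ lies in a slab and $y_z$ is not permitted, then in some coordinate $x$ lies at least $\eta/2$ outside the cell of $x_z$. Hence (2.3) gives $g\ge\eta^2h^p\ge\eta^3$. If exactly one point of the pair belongs to the background, then $|x-y|\ge1/3$ and $\varphi,\psi\le1/50$, so $g\ge1/20$.

Fix a plan and write $\pi=\pi^{\rm bg}+\pi^{\rm ok}+\pi^{\rm bad}$. Here $\pi^{\rm bg}$ is its part from background to background, and $\pi^{\rm ok}$ is its permitted part from the slabs. Let $\zeta$ be the mass of $\mu_1$ missing from $\pi^{\rm ok}$. The same mass of $\nu_1$ is missing, so $\pi^{\rm bad}$ has mass between $\zeta$ and $2\zeta$.

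Along a cycle, let $a_j$ and $b_j$ be the masses that $\pi^{\rm ok}$ sends from the $j$th slab to its head and tail. The marginal constraints imply
$$
|a_j+b_j-\lambda|\le\zeta,\qquad |a_{j-1}+b_j-\lambda|\le\zeta .
$$
Thus the $a_j$ differ by at most $h^{-C}\zeta$. On a frozen cycle, they are all within $h^{-C}\zeta$ of $\lambda$.

Assign the missing source mass to permitted targets. Then equalize the forward masses along each cycle, making them $\lambda$ on frozen cycles. This produces an admissible plan $\tilde\pi$ whose slab part $\tilde\pi_1$ differs from $\pi^{\rm ok}$ by at most $h^{-C}\zeta$ in total variation.

Set $y_0=0$ on the slabs and $\Psi(x,y)=g(x,y)-2\alpha u(x)\cdot(y-y_0(x))$. The two plans have the same marginals, and $\Psi$ vanishes on the background part of $\tilde\pi$. Hence
$$
\mathcal F(\pi,u)-\mathcal F(\tilde\pi,u)=\int\Psi\,d\pi^{\rm bg}+\int\Psi\,d\varpi,\qquad \varpi=\pi^{\rm bad}+\pi^{\rm ok}-\tilde\pi_1 .
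$$

On background pairs, $\Psi=|x+\alpha u-y|^2-|x+\alpha u-y_0(x)|^2$. If $|u(x)|\le h_0/4$, then $y_0(x)$ is a nearest lattice point to $x+\alpha u(x)$, so $\Psi\ge0$. Otherwise, (2.2) gives $\Psi\ge-\alpha|u(x)|^2$. This accounts for the first term of the lemma.

The measure $|\varpi|$ has mass at most $h^{-C}\zeta$ and first marginal at most $2\mu$. Also, $0\le g\le\lambda h^{-C}$ on permitted pairs. Splitting according to whether $|u|\le\eta^4$, we obtain
$$
\int\Psi\,d\varpi\ge\zeta\big(\eta^3-h^{-C}(\lambda+\eta^4)\big)-C\int_{\{|u|>\eta^4\}}|u|\,d\mu .
$$
The bracket is nonnegative for large $k_1$ and $k_2$. The last term is at most $CK\eta^{4(1-r)}\|u\|_r^r\le\eta^{-C}\|\nabla u\|_2^r$ in absolute value. Minimizing over $\pi$ finishes the proof. ∎

## Appendix B. Proof of Lemma 3.1

*Proof.* **Step 1: convex functions.** Let $\omega=\Delta\phi$, a nonnegative measure. Put
$$
j(z,s)=\operatorname{diam}\partial\phi(B(z,s))\le2\sqrt p,\qquad d_t(z)=\sup_{|v|\le t}\big(\phi(z+v)-\phi(z)-v\cdot\nabla\phi(z)\big).
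$$
We use the inequalities
$$
c\,\omega(B(z,s/2))\le s^{p-1}j(z,s)\le C\omega(B(z,4s)). \tag{B.1}
$$
The left one follows from the divergence theorem. The right one is established in [12, Lemma 2.3 and the proof of Theorem 2.1].

The remainder defining $d_t$ is a nonnegative convex function of $v$. The mean value inequality therefore gives $d_t(z)\le2^p(\operatorname{avg}_{B(z,2t)}\phi-\phi(z))$. By Green's formula, the right side is the convolution of $\omega$ with a nonnegative kernel of mass $Ct^2$ supported in $B(0,2t)$. Hence
$$
\int_{B(z,s)}d_t\le Ct^2\omega(B(z,s+2t)). \tag{B.2}
$$

**Step 2: one ball.** Let $B=B(x_0,s)\cap\Omega$, with $x_0\in\Omega$ and $s\le1$. Put $j=j(Tx_0,20\kappa s)$.

For $t\le s$, the measure $\mathbf 1_B\,t^{-2}d_t(Tx)\,dx$ gives mass at most $Cj\rho^{p-1}$ to every ball of radius $\rho$. It suffices to check balls centered in $B$ with $\rho\le2s$. For $\rho\le t$, use $d_t(Tx)\le tj$. For $\rho>t$, change variables by $T$ and use (B.2) and (B.1).

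The Meyers–Ziemer inequality [19] states that a measure $\varpi$ with $\varpi(B(x,\rho))\le M\rho^{p-1}$ for all balls satisfies $\int|f|\,d\varpi\le CM\|\nabla f\|_1$ for $f\in W^{1,1}(\mathbb R^p)$. The set $B$ is convex and contains a ball of radius $cs$. Extension from $B$ therefore gives
$$
\int_B|f|\,t^{-2}d_t(Tx)\,dx\le Cj\int_B\big(|\nabla f|+|f|/s\big).
$$

Apply this for $t=s,s/2,s/4,\dots$ to $f_t=\min\{(|w|-t/4)_+,t/4\}^2$. On $\{t/2<|w|\le t\}$, we have $D(x,w)\le16f_t\,t^{-2}d_t(Tx)$. Moreover, $\sum_t|\nabla f_t|\le2|w||\nabla w|$ and $\sum_tf_t\le C|w|^2$. Thus
$$
\int_{B\cap\{|w|\le s\}}D(x,w)\,d\mu\le CKjY,\qquad Y=\int_B\big(|w||\nabla w|+|w|^2/s\big).
$$
On $\{|w|>s\}$, we have $D(x,w)\le C|w|^2/s$. Hölder's inequality and the Sobolev inequality for $|w|^2\in W^{1,1}(B)$ give
$$
\int_{B\cap\{|w|>s\}}D(x,w)\,d\mu\le Cs^{-1}\big(K^{p-1}\mu(B)\big)^{1/p}Y .
$$
By the Poincaré inequality, $Y\le Cs\big(\int_B|\nabla w|^2+s^{p-2}|\operatorname{avg}_Bw|^2\big)$. Altogether,
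$$
\int_BD(x,w)\,d\mu\le C\Big[Ksj+\big(K^{p-1}\mu(B)\big)^{1/p}\Big]\Big(\int_B|\nabla w|^2+|\operatorname{avg}_Bw|^2\Big). \tag{B.3}
$$

**Step 3: the covering.** Fix a small $\epsilon>0$. For $x\in\Omega$, let $s_x$ be the largest $s\le1$ such that
$$
Ks\,j(Tx,20\kappa s)\le\epsilon,\qquad K^{p-1}\mu(B(x,s))\le\epsilon^p . \tag{B.4}
$$
Both left sides are nondecreasing and left-continuous in $s$, and $s_x\ge c\epsilon/K$.

By the Besicovitch covering theorem, some of the balls $B(x,s_x)$ cover $\Omega$ with overlap at most $C$. Summing (B.3) over them proves the required inequality when $\epsilon$ is small in terms of $\gamma$. It remains to count the balls. From now on, constants may depend on $\epsilon$.

At most $C$ of the balls have radius $1$. At most $CK^{p-1}$ satisfy the second condition of (B.4) with equality. For any other ball $B(x,s)$, the first condition fails at radius $2s$, so (B.1) gives
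$$
\omega(B(Tx,Cs))\ge cs^{p-2}/K\ge cK^{1-p}.
$$
Some half-open dyadic cube with side in $(s/2,s]$ therefore lies within $Cs$ of $Tx$ and has $\omega$-mass at least $cK^{1-p}$. By bounded overlap and the bi-Lipschitz property, each cube arises from at most $C$ balls.

**Step 4: counting cubes.** Let $\mathcal D$ consist of the dyadic cubes of side $\ell\le1$ within distance $C_2\ell$ of $T(\Omega)$. Choose $C_2\ge5$ so that $\mathcal D$ includes the cubes of Step 3. Call a cube *heavy* if its $\omega$-mass is at least $\tau$, and let $n(\tau)$ count the heavy cubes in $\mathcal D$. It suffices to prove
$$
n(\tau)\le C/\tau. \tag{B.5}
$$
This is an analogue of the weak-$\ell^1$ estimate for Haar coefficients of BV functions in [20].

By (B.1), $n(\tau)$ is finite and vanishes for large $\tau$. The minimal heavy cubes in $\mathcal D$ are disjoint, so there are at most $C/\tau$ of them. For an integer $k$, at most $Ck/\tau$ heavy cubes lie fewer than $k$ generations above a minimal one.

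Any other heavy cube $Q$, of side $\ell$, contains a heavy $Q'\in\mathcal D$ of side $\ell'\le2^{-k}\ell$. For $z\in Q'$ and large $k$, the two inequalities in (B.1) give in turn
$$
j(z,\ell)\ge c\tau(\ell')^{1-p},\qquad \omega(B(z,4\ell))\ge c2^k\tau .
$$
Thus a dyadic cube of side $\ell$ meeting $B(z,4\ell)$ has mass at least $c2^k\tau$. Its distance from $T(\Omega)$ is at most $4\ell+(C_2+\sqrt p)\ell'\le C_2\ell$, so it belongs to $\mathcal D$. It arises from at most $C$ cubes $Q$. Therefore
$$
n(\tau)\le Ck/\tau+Cn(c2^k\tau),
$$
with $c,C$ independent of $k$.

Fix $k$ so large that, with $\tau'=c2^k\tau\ge2\tau$, this implies $\tau n(\tau)\le Ck+\frac12\tau'n(\tau')$. Iterating until the count vanishes proves (B.5). ∎
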